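# The Exact Gap of a Completion-Time Relaxation for Parallel Machines with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonpreemptive scheduling of jobs with release dates on $m$ identical machines to minimize total weighted completion time. The simplest linear programming relaxations of this problem treat release dates and machine capacity separately. With the Eastman–Even–Isaacs capacity inequalities, we prove that the worst-case ratio of the optimum to the relaxation is exactly 2 for every $m$. For the slightly weaker relaxation analyzed by Phillips, Schulz, Shmoys, Stein and Wein, we lower their bound of 3.75 for unit weights to $\min\{3-\frac1m,\,2.619\}$ for arbitrary weights. The ratio for this weaker relaxation is exactly 2 on one machine, but with weights it exceeds 2.02 for all sufficiently large $m$.

## 1 Introduction

An instance of $P|r_j|\sum w_jC_j$ has $m$ identical machines and a set $\mathcal J=\{1,\dots,n\}$ of jobs. Job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$ and a weight $w_j\ge 0$. It must run without interruption from a start time $S_j\ge r_j$ to its completion time $C_j=S_j+p_j$.

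Write $p(\mathcal A)=\sum_{j\in\mathcal A}p_j$, and consider the linear program

$$
\begin{array}{lll}
\text{minimize}&\sum_j w_jC_j\\[2pt]
\text{subject to}&\sum_{j\in\mathcal A}p_jC_j\ \ge\ \frac1{2m}\,p(\mathcal A)^2+\gamma\sum_{j\in\mathcal A}p_j^2&\text{for each }\mathcal A\subseteq\mathcal J,\\[2pt]
&C_j\ \ge\ r_j+p_j&\text{for each } j\in\mathcal J .
\end{array}
$$

With $\gamma=\frac1{2m}$ this is the relaxation LPC of Hall, Schulz, Shmoys and Wein [5]. The capacity inequalities remain valid with $\gamma=\frac12$, as observed by Schulz [10], and they then express the lower bound of Eastman, Even and Isaacs [3]. We call this stronger relaxation LPS. On one machine the two coincide, and the capacity inequalities are those of Queyranne [9].

The *gap* of a relaxation on $m$ machines is the supremum, over all instances, of the optimal schedule value divided by the value of the relaxation. Hall et al. bounded the gap of LPC by $4-\frac1m$, which is 3 on one machine. Phillips, Schulz, Shmoys, Stein and Wein [8] obtained 3.75 for unit weights by analyzing groups of jobs together. Megow and Schulz [7] later gave a 3.28-competitive on-line algorithm. The lower bounds used in their analysis are implied by LPS, so their ratio also bounds the gap of LPS. We know of no better bounds for these relaxations.

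In both programs the capacity inequalities contain no release dates, and the release constraints ignore competition for the machines. We ask for the exact price of this separation, and whether the coefficient $\gamma$ affects it. We prove the following.

- The gap of LPS is exactly 2 for every $m$, both for arbitrary weights and for unit weights. Moreover, for every feasible point $\overline C$ of LPS there is a random schedule with $\mathbb E[C_j]\le2\overline C_j$ for all $j$.

- The gap of LPC is at most $\min\{3-\frac1m,\frac{3+\sqrt5}2\}$ for arbitrary weights, and it equals 2 for $m=1$. With weights, it is at least $\frac{164}{81}-O(\frac1m)$, so the stronger coefficient is needed to obtain 2 for all $m$.

These results concern the strength of relaxations. They do not improve approximation guarantees, since the problem has an approximation scheme [1]. Bounds of 2 on parallel machines [11] and 1.6853 on one machine [4] are known for relaxations that build the release dates into the capacity constraints, but those bounds do not carry over to the programs above. For recent work on completion-time relaxations without release dates, see [12].

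List scheduling in order of LP completion times, the method of [5, 8], can be a factor arbitrarily close to 3 above the LP value (see Section 3.1). We instead lay the jobs out on a line and sample from this layout. Several ingredients are borrowed. Giving each job a random machine and a random time is due to Schulz and Skutella [11]. One of our two layout rules is the shadow construction of Beiglböck and Juillet [2]. Lemma 2.5 adapts Kingman's second-moment argument for queues [6]. The passage from prefixes in $w_j/p_j$ order to weighted sums is standard; see [4]. The new ingredients are the second layout rule and the invariant of Lemma 2.2, which together control idle time.

Section 2 gives the algorithm and its analysis. Section 3 derives the bounds on both relaxations.

## 2 The Algorithms POUR and ROUND

Call $v_j=p_j/m$ the *volume* of job $j$, and write $x^+=\max\{x,0\}$. A vector $M$ is *admissible* if

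$$
\sum_{j\in\mathcal A}v_jM_j\ge\tfrac12\Big(\sum_{j\in\mathcal A}v_j\Big)^2\ \text{ for all }\mathcal A\subseteq\mathcal J,
\qquad
M_j\ge r_j+\tfrac12p_j\ \text{ for all } j. \tag{1}
$$

Fix an admissible $M$, and number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$. We construct a random schedule with $\sum w_j\mathbb E[S_j]\le2\sum w_jM_j$.

The algorithm POUR (Figure 1) treats job $j$ as $v_j$ units of material and places it on the real line at density one. The occupied set is a union of disjoint closed intervals, called *blocks*. A block $[L,R]$ has width $W=R-L$ and center $c=(L+R)/2$.

> **Algorithm POUR**
>
> For $k=1,\dots,n$:
>
> 1. If no block contains $M_k$, create the block $[M_k,M_k]$.
> 2. Add the material of job $k$ continuously, at unit rate. Let $[L,R]$ be the current block containing $M_k$, and let $\pi=(R-M_k)/W$, with $\pi=\frac12$ if $W=0$. Move $L$ left at speed $\pi$ and $R$ right at speed $1-\pi$. Job $k$ fills the new space at $R$. In addition:
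>    - *Early rule* ($M_k\le c$): job $k$ fills the new space at $L$.
>    - *Late rule* ($M_k>c$): all material in $[L,M_k]$ slides left at speed $\pi$, and job $k$ fills the space that opens at $M_k$.
> 3. Whenever two blocks touch, merge them.

*Figure 1: The algorithm POUR*

Blocks only grow, and material only moves left. The block containing the material of job $j$ always contains $M_j$. In particular, $0\le\pi\le1$.

The quantity $Wc=(R^2-L^2)/2$ grows at rate $(1-\pi)R+\pi L=M_k$. Thus $W(M_k-c)$ is constant between merges, and the rule can change only at a merge or when a new job begins. The process therefore consists of finitely many *phases*, each with one job, one rule and no merge in its interior.

**Lemma 2.1** *Let $[L,R]$ be a block just after some job has been completely poured, and let $\mathcal B$ be its set of jobs. Then $W=\sum_{j\in\mathcal B}v_j$, $\;Wc=\sum_{j\in\mathcal B}v_jM_j$, and $L\ge0$.*

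PROOF. While job $k$ is poured, $W$ and $Wc$ grow at rates $1$ and $M_k$. Both quantities add under merges, which proves the two identities. By (1), $Wc\ge W^2/2$, so $L=c-W/2\ge0$. ■

For a point $x$ of a block, let $\mu(x)=M_j$, where $j$ is the job whose material is at $x$. For each block and each real $t$, define

$$
T(t)=\int_L^R\big(2\mu(x)-x-\max\{x,t\}\big)^+dx,
\qquad
H(t)=\int_t^\infty\big(\min\{s-L,R-s\}\big)^+ds .
$$

Only material lying to the left of its own value $M_j$ contributes to $T$. The next lemma limits how much such material there is.

**Lemma 2.2** *At every moment of POUR, every block satisfies $T(t)\le H(t)$ for all $t$. In particular, $T(t)\le\frac12(R-t)^2$ for $t\in[L,R]$.*

PROOF. A new block has $T=H=0$. Under a merge the functions $T$ add, while the new integrand of $H$ is at least the sum of the two old ones. It remains to show that a phase preserves the inequality.

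Consider a phase of job $k$. Both sides are Lipschitz in the amount poured, and dots denote derivatives with respect to this amount. Material of job $k$ entering at $R$ or at $M_k$ contributes zero to $T$ when it enters.

*Case 1: the phase is early, or it is late and $t\le M_k$.* Keep $t$ fixed. At the instant considered, translate coordinates so that $L=0$. Then $R=W$ and $M_k=(1-\pi)W$. The rates for $t<0$ are those for $t=0$, so assume $t\ge0$. We claim that

$$\dot T(t)\le\pi(2M_k-t)^+ .$$

Under the early rule, this is the contribution of the material entering at $L$. Under the late rule, the contribution of a unit of sliding material grows at rate at most $\pi$ on $[0,t]$ and at most $2\pi$ on $[t,M_k]$. The total is at most $\pi t+2\pi(M_k-t)$, as claimed.

The integrand of $H$ grows at rate $\pi$ on $(0,c)$ and at rate $1-\pi$ on $(c,W)$. In particular, $\dot H(t)\ge0$.

If $t\le c$, then $\dot H(t)=W/2-\pi t$. This is at least $\pi(2M_k-t)$, because $2\pi M_k=2\pi(1-\pi)W\le W/2$.

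If $t\ge c$, then $\dot H(t)=(1-\pi)(W-t)^+$, and

$$(1-\pi)(W-t)-\pi(2M_k-t)=(2\pi-1)(t-M_k)\ge0 .$$

Indeed, both factors are nonnegative in an early phase, and both are nonpositive in a late phase with $t\le M_k$. Hence $\dot T(t)\le\dot H(t)$ throughout Case 1.

*Case 2: the phase is late and $t>M_k$.* Let $t$ move right at speed $\pi$. For sliding material at $x\le M_k<t$, the value $2\mu(x)-x-t$ stays constant. The contribution of stationary material cannot increase. So $T(t)$ is nonincreasing along this motion.

Since $t>c$, we have $H(t)=\frac12((R-t)^+)^2$. This is nondecreasing along the motion, because $R$ moves at speed $1-\pi\ge\pi$.

Now trace the motion backward from any instant and any $t>M_k$. We reach either the start of the phase or the point $t=M_k$. The inequality holds there by induction or by Case 1, and the motion preserves it. ■

The algorithm ROUND (Figure 2) turns the final layout into a feasible nonpreemptive schedule.

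> **Algorithm ROUND**
>
> 1. For each job $j$, choose a uniformly random point $X_j$ of its material and a uniformly random machine. All choices are independent.
> 2. Let $a_j=\max\{r_j,X_j\}$ be the *activation time* of $j$.
> 3. On each machine, process the assigned jobs in order of activation time, breaking ties by index. Start each job $j$ as early as possible, but not before $a_j$.

*Figure 2: The algorithm ROUND*

We have $S_j=Q_j+D_j$, where $Q_j$ is the total length of the jobs preceding $j$ on its machine and $D_j$ is the idle time of that machine before $S_j$.

For the next four lemmas, fix $k$ and a block $[L,R]$ as it stands just after job $k$ has been poured. Let $\mathcal B$ be its set of jobs. For $j\in\mathcal B$, let $Y_j$ be the position, at that moment, of the particle whose final position is $X_j$. Sliding preserves length, so $Y_j$ is uniform on the material of $j$ in this block. Also,

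$$X_j\le Y_j\le R,\qquad r_j\le M_j\le R,\qquad\text{and hence}\qquad a_j\le R .$$

**Lemma 2.3** $\displaystyle\sum_{j\in\mathcal B}v_j\mathbb E[Q_j]\le WL+\tfrac12W^2-\tfrac12\sum_{j\in\mathcal B}v_j^2 .$

PROOF. Two distinct jobs $i,j\in\mathcal B$ share a machine with probability $1/m$. In either order they then contribute $v_ip_j=v_jp_i$. Such pairs therefore contribute $\sum_{i<j}v_iv_j=\frac12(W^2-\sum_{j\in\mathcal B} v_j^2)$ in expectation.

A job $i\notin\mathcal B$ can precede $j\in\mathcal B$ only if $X_i\le a_i\le a_j\le R$. The final layout lies in $[0,\infty)$, and all material of $\mathcal B$ lies in $[0,R]$. Jobs outside $\mathcal B$ thus contribute at most

$$\sum_{i\notin\mathcal B}v_i\Pr[X_i\le R]\le R-W=L$$

to each $\mathbb E[Q_j]$. ■

Let $I(t)$ be the idle time of machine 1 during $[L,t]$, with $I(t)=0$ for $t\le L$. The deterministic function $G(t)=\mathbb E[I(t)]$ is nondecreasing and 1-Lipschitz.

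**Lemma 2.4** *For each $j\in\mathcal B$, $\;\mathbb E[D_j]\le L+\mathbb E[G(a_j)]+\frac12v_j$.*

PROOF. Define $G^{-j}$ like $G$, but with job $j$ omitted in Step 3 of ROUND. All idle time counted by $D_j$ occurs before $a_j$, and job $j$ has no effect on the schedule before $a_j$. By independence and the symmetry of the machines,

$$\mathbb E[D_j]\le L+\mathbb E[G^{-j}(a_j)].$$

The idle time of a machine in $[0,t]$ equals $\max_{0\le s\le t}(s-A(s))$, where $A(s)$ is its total work activated strictly before $s$. Omitting $j$ never decreases this quantity. It increases it by at most $p_j$, and only if $j$ is on that machine and $a_j<t$. Applying this at the times $t$ and $L$ gives

$$G^{-j}(t)\le G(t)+v_j\Pr[a_j<t].$$

Finally, an independent copy of $a_j$ is strictly smaller than $a_j$ with probability at most $\frac12$. ■

Let $b(t)=t-L-G(t)$ be the expected busy time of machine 1 in $[L,t]$, and let $\beta_j=\Pr[Y_j<r_j]$.

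**Lemma 2.5** *For every $\mathcal S\subseteq\mathcal B$,*

$$\sum_{j\in\mathcal S}v_j\beta_j\Big(G(R)-G(r_j)-\tfrac12p_j\Big)\le\int_L^Rb\,dG .$$

PROOF. We may assume that $\beta_j>0$, and thus $L<r_j\le R$, for all $j\in\mathcal S$. Let $Z_j=p_j$ if $j$ is on machine 1 and $Y_j<r_j$, and let $Z_j=0$ otherwise. These variables are independent, with $\mathbb E[Z_j]=v_j\beta_j$ and $\operatorname{Var}Z_j\le v_j\beta_jp_j$.

If $Z_j>0$, then $a_j=r_j$. So whenever machine 1 is idle at a time $t\in[L,R]$, it has processed within $[L,t]$ every such job with $r_j\le t$. At these times,

$$\sum_{j\in\mathcal S:\,r_j\le t}Z_j\le t-L-I(t).$$

Integrating over the idle times gives

$$\sum_{j\in\mathcal S}Z_j\big(I(R)-I(r_j)\big)+\tfrac12I(R)^2\le\int_L^R(t-L)\,dI(t).$$

Job $j$ is never activated before $r_j$, so $Z_j$ is independent of $I(r_j)$. Put $N=\sum_{j\in\mathcal S}(Z_j-\mathbb E[Z_j])$ and take expectations:

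$$\sum_{j\in\mathcal S}v_j\beta_j\big(G(R)-G(r_j)\big)+\mathbb E\big[N\,I(R)+\tfrac12I(R)^2\big]\le\int_L^R(t-L)\,dG(t).$$

The remaining expectation equals

$$\tfrac12\mathbb E\big[(I(R)+N)^2\big]-\tfrac12\mathbb E[N^2]\ \ge\ \tfrac12G(R)^2-\tfrac12\sum_{j\in\mathcal S}v_j\beta_jp_j .$$

Since $\frac12G(R)^2=\int_L^RG\,dG$, the lemma follows. ■

**Lemma 2.6** $\displaystyle\sum_{j\in\mathcal B}v_j\mathbb E[G(a_j)]\le\tfrac12W^2 .$

PROOF. Measure all times from $L$, so that $L=0$ and $R=W$. Put $\tau=G(R)\in[0,R]$, so that $b(R)=R-\tau$. Since $a_j\le\max\{r_j,Y_j\}$ and the material of $\mathcal B$ fills $[0,R]$,

$$\sum_{j\in\mathcal B}v_j\mathbb E[G(a_j)]\le\int_0^RG(x)\,dx+\sum_{j\in\mathcal B}v_j\,\mathbb E\big[(G(r_j)-G(Y_j))\mathbf 1_{Y_j<r_j}\big].$$

From $G(x)=x-b(x)$ and $dx=dG+db$ we obtain

$$\int_0^RG(x)\,dx=\tfrac12W^2-\int_0^Rb\,dG-\tfrac12(R-\tau)^2 .$$

Now apply Lemma 2.5 with $\mathcal S=\{j\in\mathcal B:M_j\le\tau\}$. This gives

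$$\sum_{j\in\mathcal B}v_j\mathbb E[G(a_j)]\le\tfrac12W^2-\tfrac12(R-\tau)^2+\sum_{j\in\mathcal B}v_j\,\mathbb E\big[\Delta_j\mathbf 1_{Y_j<r_j}\big], \tag{2}$$

where

$$\Delta_j=G(r_j)-G(Y_j)+\mathbf 1_{j\in\mathcal S}\big(G(r_j)+\tfrac12p_j-\tau\big).$$

Suppose that $Y_j<r_j$. Then $G(r_j)-G(Y_j)\le r_j-Y_j\le M_j-Y_j$. There are two cases.

- If $j\in\mathcal S$, then $Y_j<\tau$ and $G(r_j)+\frac12p_j\le r_j+\frac12p_j\le M_j$.
- If $j\notin\mathcal S$, then $M_j\ge\max\{Y_j,\tau\}$.

In both cases $\Delta_j\le2M_j-Y_j-\max\{Y_j,\tau\}$. The last sum in (2) is therefore at most $T(\tau)$, which is at most $\frac12(R-\tau)^2$ by Lemma 2.2. ■

**Lemma 2.7** *For every admissible $M$, the schedule produced by POUR and ROUND satisfies $\sum_jw_j\mathbb E[S_j]\le2\sum_jw_jM_j$.*

PROOF. Combine Lemmas 2.3, 2.4 and 2.6. The terms in $v_j^2$ cancel, and Lemma 2.1 gives

$$\sum_{j\in\mathcal B}v_j\mathbb E[S_j]\le2WL+W^2=2Wc=2\sum_{j\in\mathcal B}v_jM_j .$$

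The blocks present just after job $k$ is poured partition $\{1,\dots,k\}$. Thus $z_j=\mathbb E[S_j]-2M_j$ satisfies $\sum_{j\le k}v_jz_j\le0$ for every $k$. Put $d_j=w_j/v_j$ and $d_{n+1}=0$. The $d_j$ are nonincreasing, so

$$\sum_jw_jz_j=\sum_{k=1}^n(d_k-d_{k+1})\sum_{j\le k}v_jz_j\le0 . \tag{3}$$

■

## 3 Applications

### 3.1 The Relaxation LPS

If $\overline C$ is feasible for LPS, then $M_j=\overline C_j-\frac12p_j$ is admissible. By Lemma 2.7, some schedule satisfies

$$\sum_jw_jC_j\le\sum_jw_j(2M_j+p_j)=2\sum_jw_j\overline C_j . \tag{4}$$

A simple instance shows that this cannot be improved.

**Lemma 3.1** *For every $m$, the gaps of LPS and LPC are at least 2, even with unit weights.*

PROOF. Take $2mN$ jobs of length $1/N$, all released at time 1. Their total volume is 2, so $M_j=1+\frac1{2N}$ is admissible. Hence $\overline C_j=1+\frac1N$ is feasible for LPS, and therefore for LPC.

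In any schedule, at most $im$ jobs complete before time $1+(i+1)/N$, for each $i\ge0$. The average completion time is thus at least $2+\frac1{2N}$. Let $N\to\infty$. ■

Inequality (4) and Lemma 3.1 together give our main result.

**Theorem 3.2** *For every $m\ge1$, the gap of LPS is exactly 2, both for $P|r_j|\sum w_jC_j$ and for $P|r_j|\sum C_j$.*

The analysis treated the jobs in groups, but it has a consequence for individual jobs.

**Corollary 3.3** *For every feasible solution $\overline C$ of LPS, there is a distribution over nonpreemptive schedules with $\mathbb E[C_j]\le2\overline C_j$ for every job $j$.*

PROOF. Let $\mathcal P$ be the set of vectors that dominate a convex combination of completion-time vectors of schedules. It is a polyhedron, since only finitely many schedules have no avoidable idle time. If $2\overline C\notin\mathcal P$, then a hyperplane with a nonnegative normal $w$ strictly separates it from $\mathcal P$. This contradicts (4). ■

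List scheduling by LP completion times cannot prove Theorem 3.2. To see this, add to the instance of Lemma 3.1 a further $K$ jobs of length $1/(NK)$, released at time $1+2/N$. The total volume is at most $2+1/N$, so $\overline C_j=r_j+p_j$ is still feasible, and it is the unique optimum. The list schedule fills $[1,3]$ with the original jobs on every machine, and the new jobs finish after time 3. Its value divided by the LP value tends to 3 as $K\to\infty$ and then $N\to\infty$.

### 3.2 The Relaxation LPC

Let $\overline C$ be feasible for LPC. Then $M_j=\overline C_j-\frac1{2m}p_j$ is admissible. By Lemma 2.7 and $p_j\le\overline C_j$, some schedule satisfies

$$\sum_jw_jC_j\le\sum_jw_j\Big(2\overline C_j+\big(1-\tfrac1m\big)p_j\Big)\le\big(3-\tfrac1m\big)\sum_jw_j\overline C_j . \tag{5}$$

For $m\ge3$ we do better by activating the jobs earlier.

**Lemma 3.4** *For every feasible solution $\overline C$ of LPC, some schedule satisfies $\sum_jw_jC_j\le\frac{3+\sqrt5}2\sum_jw_j\overline C_j$.*

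PROOF. Let $\kappa=(\sqrt5-1)/2$, so that $1/\kappa=1+\kappa$. Run POUR on $M$, but always use the early rule. Lemma 2.1 still holds, and now no material moves. Job $j$ enters at $L$ and $R$ at rates $\pi$ and $1-\pi$, and $\pi L+(1-\pi)R=M_j$. Hence $\mathbb E[X_j]=M_j$.

Run ROUND with $a_j=\max\{r_j,\kappa X_j\}$. Then $S_j\le a_j+Q_j$.

Fix a block $[L,R]$ with job set $\mathcal B$ as in Section 2, and put $e_j=(r_j/\kappa-R)^+$. A job $i$ can precede $j\in\mathcal B$ only if $X_i\le a_j/\kappa\le R+e_j$. The proof of Lemma 2.3 therefore gives

$$\sum_{j\in\mathcal B}v_j\mathbb E[Q_j]\le WL+\tfrac12W^2+\sum_{j\in\mathcal B}v_je_j=\sum_{j\in\mathcal B}v_j(M_j+e_j).$$

If $e_j=0$, we use $\mathbb E[a_j]\le r_j+\kappa M_j$. If $e_j>0$, then $a_j=r_j$, and $e_j=\kappa r_j+(r_j-R)\le\kappa M_j$. In both cases $\mathbb E[a_j]+e_j\le r_j+\kappa M_j$. Hence

$$\sum_{j\in\mathcal B}v_j\mathbb E[S_j]\le\sum_{j\in\mathcal B}v_j\big(r_j+(1+\kappa)M_j\big).$$

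Summing over blocks and arguing as in (3), we obtain

$$\sum_jw_j\mathbb E[C_j]\le\sum_jw_j\big(r_j+p_j+(1+\kappa)M_j\big)\le(2+\kappa)\sum_jw_j\overline C_j .$$

■

Next we show that Theorem 3.2 is false for LPC.

**Lemma 3.5** *With arbitrary weights, the gap of LPC on $m$ machines is at least $\frac{164}{81}-O(\frac1m)$.*

PROOF. Take $2m^2$ *short* jobs with length and weight $1/m$ and release date 1. Add $\lfloor2m/9\rfloor$ *long* jobs with length $\frac94$, weight $\frac12$ and release date 0.

Put $M_j=1$ for short jobs and $M_j=\frac94$ for long jobs. A set with short volume $x\in[0,2]$ and long volume $y\in[0,\frac12]$ satisfies

$$x+\tfrac94y-\tfrac12(x+y)^2\ge0,$$

because the left side is concave and is nonnegative at the four corners of this rectangle. So every vector with $\overline C_j\ge M_j+\frac{p_j}{2m}$ satisfies the capacity inequalities of LPC. In particular, the values $1+\frac1m$ for short jobs and $\frac94+\frac9{8m}$ for long jobs form a feasible solution. Its objective value is $\frac94m+O(1)$.

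Now fix any schedule. Let $f(t)$ and $g(t)$ be the numbers of machines running short and long jobs at time $t$. We have $\int f=2m$ and $f+g\le m$, and $f$ vanishes before time 1. The short jobs therefore cost at least

$$\int t\,f(t)\,dt\ \ge\ 6m-\int_1^3(3-t)\big(m-g(t)\big)\,dt\ =\ 4m+\int_1^3(3-t)\,g(t)\,dt .$$

Charge the last integral to the long jobs. Including its own cost, a long job started at time $s$ is charged $\frac98+\phi(s)$, where

$$\phi(s)=\frac s2+\int_{[s,\,s+9/4]\cap[1,3]}(3-t)\,dt .$$

For $s\le1$ we have $\phi(s)\ge\frac{55}{32}$. For $1\le s\le3$ we have $\phi(s)=\frac s2+\frac12(3-s)^2\ge\frac{11}8$. For $s\ge3$ we have $\phi(s)\ge\frac32$.

Each long job is thus charged at least $\frac52$, and the schedule costs at least $4m+\frac52\lfloor2m/9\rfloor=\frac{41}9m-O(1)$. Dividing by $\frac94m+O(1)$ proves the lemma. ■

Inequality (5) and Lemmas 3.1, 3.4 and 3.5 yield the following theorem.

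**Theorem 3.6** *The gap of LPC for $P|r_j|\sum w_jC_j$ on $m$ machines is at least 2 and at most $\min\{3-\frac1m,\frac{3+\sqrt5}2\}$. It equals 2 for $m=1$, and it exceeds 2.02 for all sufficiently large $m$.*

We have not determined the exact gap of LPC for $m\ge2$. The instance of Lemma 3.5 uses unequal weights, so the gap for unit weights may still be 2.
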